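# Polynomial-cost simulation for light-tailed Lévy processes with concave Lipschitz log-payoffs via log-concave comparison

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the estimation of $\mathbb{E}[F(X)]$, where $X$ is a non-degenerate Lévy process in $\mathbb{R}^d$ on $[0,T]$ and $\ln F$ is concave and $L$-Lipschitz in the supremum norm. If $X$ has all exponential moments, then for every $L$ an unbiased estimator attains relative standard deviation $\varepsilon$ with an expected number $O(T^{\alpha}\varepsilon^{-2})$ of payoff evaluations and simulated path segments. The exponent $\alpha$ is absolute, while the implied constant depends on $X$ and $L$. If the moment generating function is finite near the origin but not everywhere, the same bound holds for small $L$ and fails for large $L$. On these payoffs, the best measure change with independent increments can have relative variance at least $\exp(cT^{1/3})$. The main tool is a comparison of $X$ with a process whose law is log-concave. It requires no regularity of the Lévy measure.

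*Keywords:* Esscher transform, importance sampling, log-concave measure, rare event simulation, saddlepoint approximation, splitting.

*2020 Mathematics Subject Classification:* 65C05, 60G51, 60F10, 68W20.

## 1 Introduction

The expectation of a positive payoff can be computed without variance by sampling from the law whose density is proportional to the payoff. Since that law involves the unknown answer, importance sampling usually settles for the best member of a tractable family. For rare events, the underlying question is how much work is needed in total, the search included, to reach a given relative accuracy.

In the Gaussian setting, Glasserman, Heidelberger and Shahabuddin [10] select a drift by deterministic optimization, and Arouna [2] does so by stochastic approximation. Kawai [11] carries the latter approach over to the Esscher transform of pure-jump Lévy processes, and observes that the search must be constrained when some exponential moments are infinite. Genin and Tankov [9] let the Esscher parameter depend on time and, for concave log-payoffs, find an asymptotically optimal one by convex duality. Large deviation analyses of this kind, including the state-dependent theory of Dupuis and Wang [8], yield at best a relative variance $e^{o(T)}$ on a horizon $T$. Polynomial bounds are known for particular events, such as tails of the terminal value (Blanchet, Leder and Glynn [5]). They are also known for general log-concave payoffs when the increments have log-concave densities [1, 13, 14]. That hypothesis fails for every compound Poisson process, whatever the time step.

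Our aim is to obtain a polynomial bound for arbitrary Lévy measures with light tails. We treat path-dependent payoffs whose logarithm is concave and $L$-Lipschitz in the supremum norm, and which are known only through evaluations. This class contains $\exp(T\,G(X_{T\cdot}/T))$ for every concave Lipschitz functional $G$, which is the scaling of [9, 10]. We prove that a bound polynomial in $T$ holds for every $L$ if and only if $X$ has all exponential moments. The degree of the polynomial then depends on neither the process, its dimension, nor $L$. The same bound covers convex events satisfying a Slater condition, and approximate sampling from the zero-variance measure. If the moment generating function is only assumed finite near the origin, these upper bounds persist for small $L$. No search among deterministic Esscher transforms can achieve this, because even the optimal one may have relative variance at least $\exp(cT^{1/3})$.

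The proof rests on a structural result. If $X$ has all exponential moments, then for any $L,\tau>0$ there is a process with a log-concave law that reproduces the expectations of all payoffs with $L$-Lipschitz logarithm up to a factor $O(T^\tau)$, however small those expectations are. The argument moves paths by an arbitrarily small multiple of $\ln T$. For comparison, the Brownian approximation of Komlós, Major and Tusnády [12] has an error of order $\ln T$ that cannot be reduced (Bártfai [4]), and it does not preserve large deviation rates.

Several ingredients are classical. We use the saddlepoint integral of Daniels [6], Lindeberg's replacement scheme, and set inequalities of the type studied by Strassen [21]. Log-concavity of high convolution powers appears in Odlyzko and Richmond [16]. The principle that rough estimates of all conditional expectations suffice for an accurate estimate is due to Sinclair and Jerrum [20]. We implement it by splitting with an importance function, for which see Dean and Dupuis [7].

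Section 2 collects notation and basic estimates. Section 3 proves the comparison theorem. Section 4 gives the estimator and two lower bounds. Examples are presented in Section 5, and Section 6 concludes.

## 2 Preliminaries

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and inner product. The horizon $T$ is a positive integer. The space $\mathbb{D}_T$ of càdlàg paths $x:[0,T]\to\mathbb{R}^d$ carries the coordinate $\sigma$-field and the norm $\|x\|_T:=\sup_{t\le T}\|x_t\|$.

Let $\{X_t:t\ge0\}$ be a Lévy process in $\mathbb{R}^d$ with Lévy measure $\nu$ and natural filtration $(\mathscr{F}_t)$. A Gaussian component is allowed. Put
$$\varphi(\lambda):=\ln\mathbb{E}\big[e^{\langle\lambda,X_1\rangle}\big],\qquad \Lambda_1:=\{\lambda\in\mathbb{R}^d:\varphi(\lambda)<+\infty\},$$
and let $\Lambda$ be the interior of $\Lambda_1$. *We assume throughout that $0\in\Lambda$ and that $X$ is non-degenerate, meaning that $X_1$ is not concentrated on an affine hyperplane.* We speak of the *unconstrained case* if $\Lambda_1=\mathbb{R}^d$, and of the *constrained case* otherwise.

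Marginals and convolutions of log-concave functions are log-concave (Prékopa [17]). We also need the following weak form of the known results on integration. For much better exponents, see Kook and Vempala [13].

**Theorem 2.1.** (Applegate and Kannan [1], Lovász and Vempala [14]) *There is an absolute constant $a$ with the following property. Let $R\ge2$, and let $\Phi\not\equiv0$ be a log-concave function on $\mathbb{R}^n$. Suppose that $\Phi$ vanishes outside a given ball of radius $R$ and is at least $e^{-R}\sup\Phi$ on the concentric ball of radius $1/R$. Then a randomized algorithm finds $\int\Phi$ within a factor $2$, with probability at least $3/4$, using at most $(nR)^a$ evaluations of $\Phi$ and arithmetic operations.*

### 2.1 Esscher transform

The function $\varphi$ extends holomorphically to $\Lambda+i\mathbb{R}^d$ (Sato [19], Theorem 25.17). For $\lambda\in\Lambda$, the Esscher transform has density $e^{\langle\lambda,X_t\rangle-t\varphi(\lambda)}$ on $\mathscr{F}_t$. Under it, $X_1$ has mean $\nabla\varphi(\lambda)$ and positive definite covariance matrix $\mathrm{Hess}[\varphi(\lambda)]$. Hence $\nabla\varphi$ is a diffeomorphism from $\Lambda$ onto an open set $U$. We denote its inverse by $\lambda(\cdot)$. The rate function
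$$I(v):=\sup_{\lambda}\{\langle\lambda,v\rangle-\varphi(\lambda)\}$$
is convex and lower semicontinuous. On $U$ it is smooth with positive definite Hessian.

In the unconstrained case, $U$ is the interior of the convex hull of the support of $X_1$ (Barndorff-Nielsen [3], Theorem 9.2). Applying this fact to $X_t/t$, we see that $X_t/t\in\overline U$, *a.s.*

### 2.2 Payoffs and the zero-variance measure

Let $\mathscr{L}_T(L)$ be the class of measurable $F:\mathbb{D}_T\to(0,+\infty)$ such that
$$|\ln F(x)-\ln F(y)|\le L\|x-y\|_T,$$
and let $\mathscr{C}_T(L)$ be the subclass on which $\ln F$ is concave. Set
$$\zeta_k:=\sup_{t\in[0,1]}\|X_{k-1+t}-X_{k-1}\|.$$
By Theorem 25.18 of [19], $\mathbb{E}[e^{s\zeta_1}]$ is finite for small $s$, and for all $s$ in the unconstrained case. Write $h_k:=\mathbb{E}[F(X)\,|\,\mathscr{F}_k]$, so that $h_0$ is the quantity of interest. The zero-variance measure is $d\mathbb{Q}_F:=h_0^{-1}F(X)\,d\mathbb{P}$.

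**Lemma 2.2.** *Suppose that $\mathbb{E}[e^{2L\zeta_1}]<+\infty$, and put $B:=\mathbb{E}[e^{L\zeta_1}]$. There is a compact convex set $M_L\ni\mathbb{E}[X_1]$ such that the following hold for all $T$, all $F\in\mathscr{L}_T(L)$, and all integers $j\ge0$ and $k\ge1$.*

*(i) $B^{-1}e^{-L\zeta_k}\le h_k/h_{k-1}\le Be^{L\zeta_k}$.*

*(ii) $\mathbb{Q}_F(\zeta_{j+1}+\dots+\zeta_{j+k}>s)\le e^{-ts}\big(B\,\mathbb{E}[e^{(L+t)\zeta_1}]\big)^k$ for $s,t>0$.*

*(iii) For each $\rho>0$ there is $c>0$, depending only on $X$, $L$ and $\rho$, such that*
$$\mathbb{Q}_F\big(\mathrm{dist}((X_{j+k}-X_j)/k,\,M_L)>\rho\big)\le2d\,e^{-ck}.$$

*Moreover, $M_L\subset U$ if $\Lambda_1=\mathbb{R}^d$ or if $L$ is small enough.*

*Proof.* Replace the increments of $X$ on $[k-1,k]$ by an independent copy, and mark the resulting quantities with a prime. The path moves by at most $\zeta_k+\zeta_k'$, so that
$$e^{-L\zeta_k'}h_k\le e^{L\zeta_k}h_k',\qquad h_k'\le e^{L(\zeta_k+\zeta_k')}h_k.$$
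Averaging over the copy gives (i), since $\mathbb{E}[e^{-L\zeta_1}]\ge1/B$.

Under $\mathbb{Q}_F$, the conditional law of these increments given $\mathscr{F}_{k-1}$ has density $h_k/h_{k-1}$. Hence the conditional mean of $e^{t\zeta_k}$ is at most $B\,\mathbb{E}[e^{(L+t)\zeta_1}]$, which proves (ii).

Let $M_L$ be the set of all $\mathbb{E}[RX_1]$, where $R$ is $\mathscr{F}_1$-measurable, $\mathbb{E}[R]=1$, and $B^{-1}e^{-L\zeta_1}\le R\le Be^{L\zeta_1}$. These $R$ form a weakly compact convex subset of $L^2$, so $M_L$ is compact and convex. Under $\mathbb{Q}_F$, the conditional means of the unit increments lie in $M_L$. The centered increments are martingale differences with uniformly bounded conditional exponential moments. Bernstein's inequality, applied to each coordinate, gives (iii).

Each point of $M_L$ is the mean of a law equivalent to that of $X_1$, and so belongs to $U$ in the unconstrained case. In general, $M_L$ shrinks to $\mathbb{E}[X_1]\in U$ as $L\downarrow0$, by dominated convergence. □

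## 3 Comparison with a log-concave process

We first state the main result of this section. No concavity of the payoff is assumed here.

**Theorem 3.1.** *Let $\tau>0$. Let $L>0$ be arbitrary in the unconstrained case, and sufficiently small, depending on $X$ and $\tau$, in the constrained case. There is a constant $C=C(X,L,\tau)$ with the following property. For each $T$ there is a polygonal process $Y$ on a deterministic grid, whose slopes have a log-concave joint density, such that*
$$C^{-1}T^{-\tau}\le\frac{\mathbb{E}[F(X)]}{\mathbb{E}[F(Y)]}\le CT^{\tau},\qquad F\in\mathscr{L}_T(L).\tag{3.1}$$

**Remark 3.2.** Under the same assumptions, $X$ inherits an approximate Prékopa–Leindler inequality. If $F,G,H\in\mathscr{L}_T(L)$ satisfy $H((x+y)/2)^2\ge F(x)G(y)$ for all paths $x,y$, then
$$\mathbb{E}[H(X)]^2\ge C^{-4}T^{-4\tau}\,\mathbb{E}[F(X)]\,\mathbb{E}[G(X)].\qquad\square$$

We cut time into blocks whose length $b$ is of order $\ln T$, and replace the blocks one at a time. The law of the total increment of a block has to be matched with exponential accuracy, since errors in it accumulate. The shape of a block has to be matched only at the level of large deviations.

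Put $L_*:=L$ in the unconstrained case. In the constrained case, fix $L_*>0$ so small that Lemma 2.2 applies and $M_{L_*}\subset U$. In this section, Lemma 2.2 is used with $L_*$. Fix $\rho>0$ such that the compact convex sets
$$K_i:=\{v:\mathrm{dist}(v,M_{L_*})\le(i+1)\rho\},\qquad i=0,1,2,$$
lie in $U$. We call $u$ *central* for $K_i$ if the ball of radius $\rho/2$ about $u$ is contained in $K_i$. Constants $c,C>0$ may change from line to line, but never depend on $b$, $u$, $T$ or $F$. The lemmas below hold for all sufficiently large $b$.

### 3.1 The total increment of a block

Let $\Theta\subset\Lambda$ be a compact convex neighborhood of $\lambda(K_2)$. Fix $r>0$ so small that
$$\mathrm{Re}\,\varphi(\lambda+iy)\le\varphi(\lambda)-c\|y\|^2,\qquad\lambda\in\Theta,\ y\in[-r,r]^d.\tag{3.2}$$
Define
$$E(\lambda,x):=(2\pi)^{-d}\int_{[-r,r]^d}e^{b\varphi(\lambda+iy)-\langle\lambda,x\rangle-i\langle y,x\rangle}\,dy,\qquad f(v):=b^dE(\lambda(v),bv).$$
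Both are real by conjugate symmetry. The function $f$ plays the role of a density of $X_b/b$, which need not exist. Put $f_i:=f\,\mathbb{1}_{K_i}$ for $i=1,2$.

**Lemma 3.3.** *(i) On $K_2$ we have $f(v)=b^{d/2}e^{-bI(v)}\sigma_b(v)$, where $c\le\sigma_b\le C$ and the first two derivatives of $\sigma_b$ are bounded by $C$.*

*(ii) There is $c_0\in(0,1]$ such that, for $i=1,2$ and $u$ central for $K_i$, the three numbers*
$$\mathbb{E}\big[f_i(2u-X_b/b)\big],\qquad\mathbb{E}\big[f_i(2u-X_b/b)\mathbb{1}_{K_i}(X_b/b)\big],\qquad\int f_i(v)f_i(2u-v)\,dv$$
*are at least $e^{-2bI(u)}$, and the ratio of any two is at most $1+e^{-c_0b}$.*

*Proof.* (i) With $\psi(v,y):=\varphi(\lambda(v))+i\langle y,v\rangle-\varphi(\lambda(v)+iy)$, we have
$$\sigma_b(v)=(2\pi)^{-d}\int_{\sqrt b\,[-r,r]^d}e^{-b\psi(v,w/\sqrt b)}\,dw.$$
For every $v$, the function $\psi(v,\cdot)$ and its gradient vanish at the origin. Hence $\psi$ and its first two derivatives in $v$ are $O(\|y\|^2)$. By (3.2), the integrand and its first two derivatives in $v$ are bounded by $C(1+\|w\|^4)e^{-c\|w\|^2}$. It also follows that $\sigma_b(v)$ converges uniformly to $(2\pi)^{-d/2}\det(\mathrm{Hess}[\varphi(\lambda(v))])^{-1/2}$.

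(ii) A derivative in $\lambda_j$ of the integrand defining $E$ equals $-i$ times its derivative in $y_j$. It therefore integrates to a boundary term, and (3.2) gives
$$\|\nabla_\lambda E(\lambda,x)\|\le Ce^{-cb}\,e^{b\varphi(\lambda)-\langle\lambda,x\rangle},\qquad\lambda\in\Theta,\ x\in\mathbb{R}^d.\tag{3.3}$$
Write $\lambda_u:=\lambda(u)$. Let $\tilde\mu$ be the law of $X_b$ under the Esscher transform with parameter $\lambda_u$, and set
$$p(x):=e^{\langle\lambda_u,x\rangle-b\varphi(\lambda_u)}E(\lambda_u,x),\qquad\tilde f(x):=e^{\langle\lambda_u,x\rangle-b\varphi(\lambda_u)}\,b^{-d}f_i(x/b).$$
We claim that $\sup|\tilde f-p|\le Ce^{-cb}$.

If $x/b\in K_i$, integrate (3.3) along the segment from $\lambda_u$ to $\lambda(x/b)$. The convex function $b\varphi(\lambda)-\langle\lambda,x\rangle$ attains its minimum at the endpoint, so it never exceeds its initial value along the segment. This gives the claim for such $x$.

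If $x/b\notin K_i$, then $\|x/b-u\|\ge\rho/2$. Let $e$ be the unit vector in the direction of $x/b-u$. For $t$ in a small fixed interval $[0,t_0]$,
$$b\varphi(\lambda_u+te)-b\varphi(\lambda_u)-t\langle e,x\rangle\le-bt\rho/4.$$
We integrate (3.3) along this segment, and use $|E(\lambda,x)|\le Ce^{b\varphi(\lambda)-\langle\lambda,x\rangle}$ at its endpoint. This gives $|p(x)|\le Ce^{-cb}$ and completes the proof of the claim.

By (i), we have $0\le\tilde f(x)\le Cb^{-d/2}e^{-cb\|x/b-u\|^2}$. Also, $p$ is the convolution of $\tilde\mu$ with $\prod_j\sin(rx_j)/(\pi x_j)$. Thus $\tilde f$ and $p$ are bounded in $L^{3/2}$, and interpolation gives $\|\tilde f-p\|_{L^3}\le Ce^{-cb}$. By the Hölder inequality,
$$\sup|\tilde f*\tilde f-p*p|\le Ce^{-cb},\qquad\sup|\tilde\mu*\tilde f-\tilde\mu*p|\le Ce^{-cb}.$$
The Fourier transform of $p$ is that of $\tilde\mu$ restricted to $[-r,r]^d$. Consequently $\tilde\mu*p=p*p$, and the value of this function at $2bu$ is $(2b)^{-d/2}\sigma_{2b}(u)\ge cb^{-d/2}$.

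The first and third numbers in the statement equal $b^de^{-2bI(u)}$ times $\tilde\mu*\tilde f(2bu)$ and $\tilde f*\tilde f(2bu)$, respectively. The second omits from the first only points $x$ with $\|x/b-u\|\ge\rho/2$, where $\tilde f(2bu-x)\le Ce^{-cb}$. □

We decrease $c_0$ so that it also serves as the constant in Lemma 2.2 (iii). *It is essential that $c_0$ is fixed before the parameters $\kappa$ and $q$ introduced next.*

### 3.2 The shape of a block

We choose $\kappa,t>0$ and a positive integer $q$ such that
$$t\kappa\ge1+q^{-1}\ln\big(B\,\mathbb{E}[e^{(L_*+t)\zeta_1}]\big).\tag{3.4}$$
In the unconstrained case $\kappa$ is arbitrary, and we take $t=2/\kappa$ and $q$ large. In the constrained case we take $q=1$, $t=L_*$, and $\kappa>\mathrm{diam}\,K_2$ large.

From now on, $b$ is a multiple of $q$. A block is described by the vector $z\in(\mathbb{R}^d)^q$ of its slopes over $q$ subintervals of length $b/q$. Let $\mu$ be the law of this vector for $X$, and write
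$$\bar z:=\frac1q\sum_jz_j,\qquad J(z):=\frac1q\sum_jI(z_j),\qquad W:=\{w\in(\mathbb{R}^d)^q:\bar w=0\}.$$
For $v\in\mathbb{R}^d$ and $w\in W$, the symbol $v+w$ means $(v+w_j)_{j\le q}$. Lebesgue measure is normalized so that $dz=dv\,dw$ when $z=v+w$.

In the constrained case, simply put $V:=\mathbb{R}^d$ and $g_i:=f_i$.

In the unconstrained case, choose $R_0\ge\kappa q$ so large that $K_2$ lies in the open ball of radius $R_0$ and
$$\mathbb{P}\big(\|X_{b/q}\|>R_0b/q\big)\le\big(e^{-R_0}\mathbb{E}[e^{\zeta_1}]\big)^{b/q}\le\exp\Big(-b\Big(2+2\max_{K_2}I\Big)\Big).\tag{3.5}$$
Fix $\theta\in(0,1/2)$ with $4R_0\theta\le\kappa$, and define
$$V:=\{v\in\overline U:\|v\|\le R_0\},\qquad V':=(1-\theta)V+\theta K_2.$$
These sets are compact and convex, and $K_2\subset V'\subset\mathrm{int}\,V\subset U$. Let $\chi$ be a smooth log-concave function which equals $1$ near $V'$ and has compact support in $\mathrm{int}\,V$. One obtains it by convolving the indicator of a convex set with the standard mollifier. Define
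$$G(z):=e^{-bJ(z)}\prod_j\chi(z_j),\qquad N(v):=\int_WG(v+w)\,dw,\qquad g_i(z):=\frac{f_i(\bar z)\,G(z)}{N(\bar z)},$$
with $g_i(z):=0$ when $\bar z\notin K_i$.

In both cases, the image of $g_i(z)\,dz$ under $z\mapsto\bar z$ is exactly $f_i(v)\,dv$. Since $I(v)$ is comparable to $\|v-\mathbb{E}[X_1]\|^2$ on $K_2$, the total mass of $g_i$ lies in $[c,C]$.

**Lemma 3.4.** *The functions $g_1$ and $g_2$ are log-concave. In the unconstrained case, $b^{-C}G(z)\le g_i(z)\le b^{C}G(z)$ whenever $\bar z\in K_i$.*

*Proof.* The constrained case follows from Lemma 3.3 (i) and the strong convexity of $I$ on $K_2$.

In the unconstrained case, let $v\in K_2$ and $w\in W$ satisfy $G(v+w)>0$. The linear term in the Taylor expansion of $J(v+w)-I(v)$ in $w$ vanishes. This difference therefore lies between $c\|w\|^2$ and $C\|w\|^2$, and its first two derivatives in $v$ are $O(\|w\|^2)$. Rescaling $w$ by $\sqrt b$ as in Lemma 3.3 (i), we get
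$$N(v)=b^{-d(q-1)/2}e^{-bI(v)}\tilde\sigma_b(v),$$
where $c\le\tilde\sigma_b\le C$ and the first two derivatives of $\tilde\sigma_b$ are bounded. Hence, on the convex set where $g_i>0$,
$$\ln g_i(z)=\frac{dq}{2}\ln b-bJ(z)+\sum_j\ln\chi(z_j)+\ln\frac{\sigma_b(\bar z)}{\tilde\sigma_b(\bar z)}.$$
The Hessian of the last term is bounded, while that of $bJ$ is at least $cb$ times the identity. Both assertions follow. □

### 3.3 Exchange of blocks

On pairs of blocks $z=(z^1,z^2)\in(\mathbb{R}^d)^{2q}$ we use the norm $|z|:=\max_j\|z_j\|$. For a continuous function $\Phi\ge0$, define the continuous function
$$\mathscr{S}\Phi(z):=\max\Big\{\Phi(z+y):|y|\le\kappa,\ \sum_{j=1}^{2q}y_j=0\Big\}.$$
Let $\mu^\circ$ be the restriction of $\mu$ to $\{z\in V^q:\bar z\in K_0\}$. We identify $g_i$ with the measure $g_i(z)\,dz$.

**Lemma 3.5.** *With $\delta:=8e^{-c_0b}$, for every continuous $\Phi\ge0$,*
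$$\int\Phi\,d(\mu^\circ\otimes g_1)\le(1+\delta)\int\mathscr{S}\Phi\,d(g_1\otimes g_1),\tag{3.6}$$
$$\int\Phi\,d(g_2\otimes g_1)\le(1+\delta)\int\mathscr{S}\Phi\,d(\mu\otimes g_2).\tag{3.7}$$

*Proof.* *Step 1: conditioning on the total increment.* Fix $i\in\{1,2\}$ and $u$ central for $K_i$. Parametrize the affine space $\{\bar z^1+\bar z^2=2u\}$ by $z^1$ and $w\in W$, with $z^2=2u-\bar z^1+w$. On this space define
$$\alpha:=\mu(dz^1)\,g_i(z^2)\,dw,\qquad\beta:=g_i(z^1)\,g_i(z^2)\,dz^1dw.$$
These are the fibres of $\mu\otimes g_i$ and $g_i\otimes g_i$ with respect to $2^d\,du$. By Lemma 3.3 (ii), their total masses agree within a factor $1+e^{-c_0b}$. Let $\hat\alpha$ and $\hat\beta$ be the corresponding probability measures.

Let $\Gamma$ be the compact convex part of the affine space where $z\in V^{2q}$ and $\bar z^1,\bar z^2\in K_i$. Then $\hat\beta(\Gamma)=1$. By Lemma 3.3, together with (3.5) in the unconstrained case,
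$$\hat\alpha(\Gamma^c)\le2e^{-c_0b}.$$

Let $\mathscr{N}A$ denote the open $\kappa$-neighborhood of $A$ in the affine space. We will prove that, for all Borel sets $A\subset\Gamma$,
$$\hat\alpha(A)\le\hat\beta(\mathscr{N}A),\qquad\hat\beta(A)\le(1+6e^{-c_0b})\,\hat\alpha(\mathscr{N}A).\tag{3.8}$$
This suffices for the lemma. Indeed, the fibre of $\mu^\circ\otimes g_1$ vanishes unless $u\in(K_0+K_1)/2$. Such $u$ is central for $K_1$, and the fibre is dominated by $\alpha|_\Gamma$ with $i=1$. Likewise, the fibre of $g_2\otimes g_1$ vanishes unless $u$ is central for $K_2$, and it is dominated by $\beta$ with $i=2$. We apply (3.8) to $A=\Gamma\cap\{\Phi>s\}$, note that $\mathscr{N}A\subset\{\mathscr{S}\Phi>s\}$, and integrate in $s$ and $u$.

In the constrained case, $\mathscr{N}A\supset\Gamma$ for every nonempty $A$, so (3.8) is immediate. It remains to treat the unconstrained case.

*Step 2: sets away from the straight line.* Let $o:=(u,\dots,u)$. We claim that if $A\subset\Gamma$ and $\mathrm{dist}(o,A)\ge\kappa/2$, then
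$$\max\{\alpha(A),\beta(A)\}\le\tfrac12\min\{\alpha(\mathscr{N}A),\beta(\mathscr{N}A)\}.\tag{3.9}$$
Put $H(z):=J(z^1)+J(z^2)-2I(u)$, a convex function with $H(o)=0$. For $z\in V^{2q}$, write $z':=(1-\theta)z+\theta o$. Then $z'\in(V')^{2q}$ and $|z'-z|\le\kappa/2$. If $z\in A$, then $|z'-o|\ge\kappa/4$. By strong convexity of $I$ on $V'$, it follows that $H(z')\ge c_1$ for a constant $c_1>0$.

Cover $\Gamma$ by compact convex subsets of diameter at most $\eta$, where $\eta>0$ is chosen below. Their number can be bounded independently of $u$ and $b$. Let $Q$ be one of them with $\alpha(Q)+\beta(Q)>0$, and suppose it contains a point $z\in A$. Let $y^1$ and $y^2$ minimize $J$ on the two projections $Q^1$ and $Q^2$ of $Q$, and set $y:=(y^1,y^2)$.

The Chernoff bound for compact convex sets gives $\mu(Q^1)\le e^{-bJ(y^1)}$. With Lemma 3.4, we get
$$\max\{\alpha(Q),\beta(Q)\}\le b^Ce^{-b(2I(u)+H(y))}.\tag{3.10}$$
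Since $|y-z|\le\eta$ and $I$ is Lipschitz on $V'$, convexity yields $(1-\theta)H(y)\ge H(y')\ge H(z')-C\eta$. For small $\eta$, therefore,
$$H(y)\ge H(z')+\theta c_1-C\eta.\tag{3.11}$$

Now let $O$ be the ball of radius $\eta$ about $z'$ in the affine space. Both block averages of $z'$ lie in $K_i$, at distance at least $\theta\rho/2$ from its boundary. Thus, for small $\eta$, we have $O\subset\mathscr{N}A$, and on $O$ the block averages lie in $K_i$ and all factors $\chi$ equal one.

Apply the Esscher transform with parameter $\lambda(z'_j)$ on the $j$-th subinterval, $j\le q$, and use Chebyshev's inequality. This shows that the $\mu$-measure of the ball of radius $\eta/2$ about $(z')^1$ is at least $\frac12e^{-b(J((z')^1)+C\eta)}$. With Lemma 3.4 again, for large $b$,
$$\min\{\alpha(O),\beta(O)\}\ge e^{-b(2I(u)+H(z')+C\eta)}.\tag{3.12}$$
The constants $C$ in (3.11) and (3.12) do not depend on $\eta$. Choose $\eta$ so that the two terms $C\eta$ add up to less than $\theta c_1/2$. The ratio of (3.10) to (3.12) then tends to zero uniformly as $b\uparrow+\infty$. Summing over the sets $Q$ proves (3.9).

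After normalization, (3.9) gives $\hat\alpha(A)\le\hat\beta(\mathscr{N}A)$, $\hat\beta(A)\le\hat\alpha(\mathscr{N}A)$ and $\hat\alpha(A)\le1/2$.

*Step 3: the remaining sets.* Suppose that $\mathrm{dist}(o,A)<\kappa/2$. Then Step 2 applies to $A':=\Gamma\setminus\mathscr{N}A$, and $\mathscr{N}A'$ is disjoint from $A$. Hence
$$\hat\alpha(A)\le1-\hat\alpha(\mathscr{N}A')\le1-\hat\beta(A')=\hat\beta(\mathscr{N}A),$$
$$\hat\beta(A)\le1-\hat\beta(\mathscr{N}A')\le1-\hat\alpha(A')\le\hat\alpha(\mathscr{N}A)+2e^{-c_0b}.$$
Since $\hat\alpha(A')\le1/2$, we have $\hat\alpha(\mathscr{N}A)\ge1/3$ for large $b$, and (3.8) follows. □

*Proof of Theorem 3.1.* Let $b$ be the smallest multiple of $q$ exceeding both $(2/c_0)\ln T$ and a sufficiently large constant. Put $n:=\lceil T/b\rceil$, so that $ne^{-c_0b}\le e^{-c_0b/2}$. In particular, $(1+\delta)^n\le2$.

Let $F\in\mathscr{L}_T(\ell)$ with $0\le\ell\le L_*$. Denote by $\Phi(z^1,\dots,z^n)$ the value of $F$ at the polygon that starts from the origin and has these slopes. Put
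$$\Psi(F):=\int\Phi\,dg_1^{\otimes n}.$$

Let $\tilde X$ be the linear interpolation of $X$ with step $b/q$. Let $\mathscr{G}$ be the event that each of the $n$ blocks has average slope in $K_0$, and that the sum of the $\zeta_k$ over each subinterval is at most $\kappa b$. On $\mathscr{G}$ we have $\|X-\tilde X\|_T\le2\kappa b$, and all slopes of $\tilde X$ on $[0,nb]$ lie in $V$, *a.s.* By Lemma 2.2 and (3.4),
$$\mathbb{Q}_F(\mathscr{G}^c)\le n\big(2d\,e^{-c_0b}+qe^{-b}\big)\le1/2.$$
The same holds for the payoff $F(\tilde X)$, which belongs to $\mathscr{L}_{nb}(\ell)$ as a functional of $X$. Consequently,
$$\mathbb{E}[F(X)]\le2e^{2\ell\kappa b}\int\Phi\,d(\mu^\circ)^{\otimes n},\qquad\int\Phi\,d\mu^{\otimes n}\le2e^{2\ell\kappa b}\,\mathbb{E}[F(X)].\tag{3.13}$$

Append a block $n+1$, on which $\Phi$ does not depend. Let $\mathscr{S}_k$ be the operator $\mathscr{S}$ acting on blocks $k$ and $k+1$. A perturbation allowed by $\mathscr{S}_k$ moves the polygon only on these two blocks, and by at most $\kappa b$. Each block is involved at most twice. Hence the composition of $\mathscr{S}_1,\dots,\mathscr{S}_n$, in any order, maps $\Phi$ to a function bounded by $e^{2\ell\kappa b}\Phi$.

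Apply (3.6) successively for $k=n,\dots,1$ to obtain
$$\int\Phi\,d\big((\mu^\circ)^{\otimes n}\otimes g_1\big)\le2e^{2\ell\kappa b}\int\Phi\,dg_1^{\otimes(n+1)}.$$
Since $g_1\le g_2$, applying (3.7) successively for $k=1,\dots,n$ gives
$$\int\Phi\,dg_1^{\otimes(n+1)}\le\int\Phi\,d\big(g_2\otimes g_1^{\otimes n}\big)\le2e^{2\ell\kappa b}\int\Phi\,d\big(\mu^{\otimes n}\otimes g_2\big).$$
Integrating out the last block and using (3.13), we arrive at
$$\big|\ln\mathbb{E}[F(X)]-\ln\Psi(F)\big|\le C+4\ell\kappa b\le C+\frac{8\ell\kappa}{c_0}\ln T.$$
For $F\equiv1$ and $\ell=0$, this gives $c\le\Psi(1)\le C$.

Let $Y$ be the polygon whose $n$ blocks are independent with density proportional to $g_1$. Its slopes have a log-concave density by Lemma 3.4, and $\mathbb{E}[F(Y)]=\Psi(F)/\Psi(1)$. In the unconstrained case, choose $\kappa=\tau c_0/(8L)$. In the constrained case, require $L\le\min\{L_*,\tau c_0/(8\kappa)\}$. This proves (3.1). □

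## 4 Cost of the simulation

An algorithm may depend on the law of $X$, on $L$, on $T$ and on the required accuracy. It learns about the payoff only by evaluating it at paths of its choice. Its *cost* is the number of these evaluations plus the number of simulated segments of $X$ of unit length.

Put $L_0:=+\infty$ in the unconstrained case. In the constrained case, let $L_0\in(0,L_*]$ be such that Theorem 3.1 holds with $\tau=1/12$ for $L<L_0$. Recall the absolute constant $a$ of Theorem 2.1.

### 4.1 An unbiased estimator

**Theorem 4.1.** *Let $0<L<L_0$. There is $C=C(X,L)$ such that, for all $T$ and $\varepsilon\in(0,1]$, an algorithm returns for every $F\in\mathscr{C}_T(L)$ an estimator $Z$ with*
$$\mathbb{E}[Z]=\mathbb{E}[F(X)],\qquad\mathrm{Var}(Z)\le\varepsilon^2\,\mathbb{E}[F(X)]^2,$$
*at an expected cost of at most $C\,T^{2a+4}\varepsilon^{-2}$. It also returns a path on $[0,T]$ whose law is within $\varepsilon$, in total variation, of the law of $X$ under $\mathbb{Q}_F$.*

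*Proof.* We first construct rough estimates of the conditional expectations. For a path $x$ on $[0,k]$, let $x\oplus y$ equal $x_t$ for $t<k$ and $x_k+y_{t-k}$ for $k\le t\le T$. Put $h(x):=\mathbb{E}[F(x\oplus X)]$. The payoff $F(x\oplus\cdot)$ belongs to $\mathscr{C}_T(L)$. By Theorem 3.1, $h(x)$ agrees with $\mathbb{E}[F(x\oplus Y)]$ within a factor $CT^{1/12}$, uniformly in $x$ and $k$.

The latter expectation is the integral of a log-concave function of at most $CT$ variables, supported where all slopes are bounded by a constant. On a ball of fixed radius about the point where all slopes equal $\mathbb{E}[X_1]$, the integrand is at least $e^{-CT}$ times its supremum. Theorem 2.1 thus applies with $R=CT$.

With $B=\mathbb{E}[e^{L\zeta_1}]$, we know in advance that $B^{-T}\le h(x)/F(x\oplus0)\le B^T$. Take the median of $CT$ independent runs of the integration algorithm, so that the probability of failure is at most $B^{-2T}$. Project the result onto the known interval for $h(x)$. At cost $CT^{2a+1}$, this gives a random number $\hat h(x)>0$ with
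$$\mathbb{E}\big[\hat h(x)/h(x)\big]\le D,\qquad\mathbb{E}\big[h(x)/\hat h(x)\big]\le D,\qquad D:=CT^{1/12}.\tag{4.1}$$

Next we grow a random tree of weighted paths. Draw one estimate $\hat h_*$ of $h_0$ in the above manner. The root is the path of length zero, with weight one. A node $x$ of length $k<T$ and weight $w$ draws a fresh estimate $\hat h(x)$. It then has a Poisson number of children with mean $w\hat h(x)/\hat h_*$. Each child has weight $\hat h_*/\hat h(x)$ and extends $x$ by an independent unit segment simulated under $\mathbb{P}$.

The expected total weight of the children is $w$, whatever the estimates are. By induction, for every measurable $G\ge0$,
$$\mathbb{E}\Big[\sum_{\text{length }k}w\,G(x)\,\Big|\,\hat h_*\Big]=\mathbb{E}\big[G(X|_{[0,k]})\big].\tag{4.2}$$
For the same reason, $Z_k:=\sum_{\text{length }k}w\,h(x)$ is a martingale. It starts at $Z_0=h_0$ and ends at the computable quantity $Z_T=\sum_{\text{length }T}wF(x)$.

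Put $B_2:=B^2\,\mathbb{E}[e^{2L\zeta_1}]$. Given $\hat h(x)$, the contribution of the children of $x$ to $Z_{k+1}$ is a compound Poisson sum with mean $wh(x)$. By Lemma 2.2 (i), its variance is at most $B_2\,w\,\hat h_*h(x)^2/\hat h(x)$. Using (4.1) and (4.2), we obtain
$$\mathbb{E}\big[(Z_{k+1}-Z_k)^2\big]\le B_2D\,\mathbb{E}[\hat h_*]\,h_0\le B_2D^2h_0^2,$$
and hence
$$\mathrm{Var}(Z_T)\le B_2D^2T\,h_0^2.\tag{4.3}$$
Similarly, the expected number of nodes of length $k+1$ is at most $Dh_0\,\mathbb{E}[1/\hat h_*]\le D^2$. The expected cost of one tree is therefore at most $CD^2T^{2a+2}$.

Let $Z$ be the average of $\lceil B_2D^2T\varepsilon^{-2}\rceil$ independent copies of $Z_T$. Its expected cost is at most $CD^4T^{2a+3}\varepsilon^{-2}$, which proves the first assertion.

Finally, select one path of length $T$ from all the trees, with probability proportional to $wF(x)$. If there is none, return any fixed path. Let $\pi(A)$ be the conditional probability that the returned path lies in $A$. By (4.2), $\mathbb{E}[Z\pi(A)]=h_0\,\mathbb{Q}_F(X\in A)$. Hence
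$$\big|\mathbb{E}[\pi(A)]-\mathbb{Q}_F(X\in A)\big|\le\mathbb{E}\,|1-Z/h_0|\le\varepsilon.\qquad\square$$

**Remark 4.2.** The process is simulated only under $\mathbb{P}$, so the Lévy measure need not belong to a family that is stable under tilting, a requirement discussed in Remark 4.3 of [11]. The work not counted in the cost consists of polynomially many arithmetic operations and evaluations of the normalized density $g_1$. That density is independent of the payoff and is given by integrals whose dimension does not grow with $T$. □

Indicators of convex sets do not have Lipschitz logarithms. They are nevertheless covered under a Slater condition.

**Corollary 4.3.** *Let $0<L<L_0$. Let $S:\mathbb{D}_T\to\mathbb{R}$ be measurable, convex and $1$-Lipschitz, and suppose that*
$$\mathbb{P}(S(X)\le-r)\ge e^{-Lr/2}\quad\text{for some }r>0.\tag{4.4}$$
*Let $A$ be measurable with $\{S<0\}\subset A\subset\{S\le0\}$. Then $\mathbb{P}(X\in A)$ has an unbiased estimator with relative standard deviation at most $\varepsilon\in(0,1]$ and expected cost at most $C(X,L)\,T^{2a+4}\varepsilon^{-2}$. Here evaluations of $S$ and of $\mathbb{1}_A$ are counted.*

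*Proof.* Put $\phi(t):=\mathbb{E}[e^{-L(S(X)+t)_+}]$. The same expression with $Y$ in place of $X$ is log-concave in $t$ by Prékopa's theorem, and it agrees with $\phi$ within a factor $D$. Since $\phi(0)\le1$ and $\phi(r)\ge e^{-Lr/2}$, we get for $t\in[0,r]$,
$$D^{-2}e^{-Lt/2}\phi(0)\le\phi(t)\le\mathbb{P}(X\in A)+e^{-Lt}\phi(0).$$
Define $t$ by $e^{-Lt/2}=1/(2D^2)$. If $t\le r$, the display gives
$$\mathbb{P}(X\in A)\ge\phi(0)/(4D^4).$$
If $t>r$, this inequality follows directly from (4.4).

Now grow the tree for $F=e^{-LS_+}$, and return $\sum_{\text{length }T}w\mathbb{1}_A(x)$. This is unbiased by (4.2) and is at most $Z_T$. By (4.3), its relative second moment is at most $CD^{10}T$. Averaging independent copies therefore costs at most $CD^{12}T^{2a+3}\varepsilon^{-2}$. □

### 4.2 Lower bounds

The next result applies to every deterministic Esscher transform, whether or not it depends on time, and to every deterministic change of the Lévy measure.

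**Proposition 4.4.** *Let $L>0$, let $e$ be a unit vector, and define $F\in\mathscr{C}_T(L)$ by*
$$F(x):=\exp\Big(-L\max_{k=0,\dots,T}|\langle e,x_k-k\,\mathbb{E}[X_1]\rangle|\Big).$$
*There is $c>0$ such that, for all large $T$ and every probability measure $\mathbb{Q}\gg\mathbb{P}$ on $\mathscr{F}_T$ under which the unit increments of $X$ are independent,*
$$\mathrm{Var}_{\mathbb{Q}}\Big(\frac{d\mathbb{P}}{d\mathbb{Q}}F(X)\Big)\ge e^{cT^{1/3}}\,\mathbb{E}[F(X)]^2.$$

*Proof.* By the Cauchy–Schwarz inequality, the relative second moment is at least $\mathbb{Q}_F(A)^2/\mathbb{Q}(A)$ for any event $A$. It suffices to find $A$ with $\mathbb{Q}_F(A)\ge1/2$ and $\mathbb{Q}(A)\le e^{-cT^{1/3}}$.

Let $\xi_k:=\langle e,X_k-X_{k-1}-\mathbb{E}[X_1]\rangle$ and $\Xi:=\max_{k\le T}|\xi_1+\dots+\xi_k|$. The small deviation theorem of Mogul'skii [15] gives $\mathbb{P}(\Xi\le T^{1/3})\ge e^{-CT^{1/3}}$. Hence $\mathbb{Q}_F\le e^{CT^{1/3}}F\,\mathbb{P}$. In particular, $\mathbb{Q}_F(\Xi\le r)\ge1/2$ when $r$ is a sufficiently large constant multiple of $T^{1/3}$.

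Choose $s,\eta>0$ such that $\xi_1$ lies in any given interval of length $s$ with $\mathbb{P}$-probability at most $1-2\eta$. Call $k$ *altered* if the laws of $\xi_k$ under $\mathbb{P}$ and $\mathbb{Q}$ differ by more than $\eta$ in total variation.

Suppose that $m\ge T/4$ indices are altered. For each of them, take $A_k$ with $\mathbb{P}(\xi_k\in A_k)-\mathbb{Q}(\xi_k\in A_k)>\eta$. Let $A$ be the event that the number of these indices with $\xi_k\in A_k$ is at least its $\mathbb{P}$-mean minus $\eta m/2$. By Hoeffding's inequality, both $\mathbb{Q}(A)$ and $\mathbb{P}(A^c)$ are at most $e^{-cT}$. So $A$ has the required properties.

Otherwise, at least $3T/4$ indices are unaltered. By the Kolmogorov–Rogozin inequality [18], a sum containing $m$ unaltered terms lies in $[-2r,2r]$ with $\mathbb{Q}$-probability at most $Cr/\sqrt m$. This is at most $1/2$ for a suitable $m$ of order $T^{2/3}$. There are at least $cT^{1/3}$ disjoint stretches of time, each containing $m$ unaltered indices. By independence, $A:=\{\Xi\le r\}$ has the required properties. □

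We now show that the restriction on $L$ in the constrained case cannot be removed by any algorithm.

**Proposition 4.5.** *Suppose that $\Lambda_1\ne\mathbb{R}^d$. There is $L_1<+\infty$ such that no algorithm with bounded expected cost has relative root mean square error at most $1/4$ for all payoffs $F\le1$ in $\mathscr{C}_1(L_1)$.*

*Proof.* Take a unit vector $e$ and $s>0$ with $se\notin\Lambda_1$. By Theorem 25.17 of [19], $\int_{\|z\|>1}e^{s\langle e,z\rangle}\nu(dz)=+\infty$. Hence there are arbitrarily large $r$ with
$$\nu(\{z:\langle e,z\rangle\ge8r\})\ge e^{-16sr}.$$
For such $r$, divide $[0,t_0]$, where $t_0:=e^{-18sr}$, into $m:=\lceil e^{sr}\rceil$ equal intervals. Let $\Delta_j(x)$ be the increment of $\langle e,x\rangle$ over the $j$-th of them. For $l=0,\dots,m$, define
$$P_l:=\Big(7r-\sum_j\Delta_j\Big)_++\max_{j\ne l}(\Delta_j-2r)_+,\qquad F_l:=e^{-36sP_l}.$$
These payoffs belong to $\mathscr{C}_1(144s)$.

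If $P_0\le r$, then $\sum_j\Delta_j\ge6r$ and every $\Delta_j\le3r$. The first partial sum to reach $r$ is then less than $4r$, and a further rise of $2r$ follows. Since $\mathbb{P}(\sup_{t\le t_0}\|X_t\|\ge1)\le Ct_0$, the Markov property bounds the probability of this event by $Ct_0^2$. Therefore
$$\mathbb{E}[F_0(X)]\le Ce^{-36sr}.$$

Now let $l\ge1$. Suppose that $X$ has exactly one jump $z$ of norm greater than one in $[0,t_0]$, that it falls in the $l$-th interval with $\langle e,z\rangle\ge8r$, and that the rest of the process stays in the unit ball. Then $F_l(X)=1$. For large $r$ it follows that
$$\mathbb{E}[F_l(X)]\ge\frac{t_0}{2m}e^{-16sr}\ge\frac14e^{-35sr}>3\,\mathbb{E}[F_0(X)].$$

An algorithm with the stated accuracy has relative error at most $1/2$ with probability at least $3/4$. Its outputs on $F_0$ and $F_l$ must therefore differ by at least $1/2$ in total variation. Consequently, when run on $F_0$, it must with probability at least $1/2$ evaluate a path at which $F_l\ne F_0$. This can happen only if $l$ is the unique maximizer of $\Delta_j$, so each evaluation serves at most one $l$. The expected cost on $F_0$ is thus at least $m/2$, which is unbounded in $r$. □

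Together, Theorem 4.1 and Proposition 4.5 show that *the classes $\mathscr{C}_T(L)$ can be treated at polynomial cost for every $L$ if and only if $\Lambda_1=\mathbb{R}^d$.*

## 5 Illustrations

**Example 5.1.** (Convex sets of paths) Suppose that $\Lambda_1=\mathbb{R}^d$. This holds for the Poisson process, for any process with bounded jumps, and for the compound Poisson model with Gaussian jumps in Example 4.2 of [11]. Let $\mathscr{K}\subset\mathbb{D}_1$ be a measurable convex set. Assume that it contains a ball of radius $\eta$ about a polygon $x^0$ that starts at the origin and has slopes in $U$. We wish to compute
$$p_T:=\mathbb{P}\big(\{X_{Tt}/T:t\in[0,1]\}\in\mathscr{K}\big).$$
Let $\gamma$ be the Minkowski functional of $\mathscr{K}-x^0$, and put
$$S(x):=\eta T\big(\gamma(x_{T\cdot}/T-x^0)-1\big).$$
This function is convex and $1$-Lipschitz. Apply on each piece of $x^0$ the Esscher transform whose mean is the slope of that piece. The law of large numbers then gives $\mathbb{P}(S(X)\le-\eta T/2)\ge e^{-C_1T}$ for some $C_1$ and all large $T$. So (4.4) holds with $L=4C_1/\eta$.

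By Corollary 4.3, $p_T$ can be estimated without bias and with relative error $\varepsilon$ at cost $O(T^{2a+4}\varepsilon^{-2})$. Only the constant depends on $\mathscr{K}$. Subject to the ball condition, the set may combine barriers of arbitrary shape, an Asian constraint $\int_0^1e^{x_t}dt\le k$, a bound on the drawdown, and an ordering of the components. □

**Example 5.2.** (Many independent components) Consider $m$ independent copies of $X$ on $[0,T]$. Let the log-payoff be concave and $L$-Lipschitz for the maximum of the $m$ supremum norms. The copies can be realized as $X_{(j-1)T+t}-X_{(j-1)T}$, $j\le m$, and the payoff then belongs to $\mathscr{C}_{mT}(2L)$. If $2L<L_0$, Theorem 4.1 gives the cost $C(mT)^{2a+4}\varepsilon^{-2}$, with $C$ independent of $m$.

For the Meixner components of Example 4.1 of [11], the set $\Lambda_1$ is bounded. The polynomial bound then holds for small $L$, and Proposition 4.5 rules it out for large $L$. □

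## 6 Concluding remarks

For payoffs with concave Lipschitz logarithm, the existence of all exponential moments is exactly the condition under which every Lipschitz constant can be handled at polynomial cost. Under that condition, the zero-variance measure can be approximated at a cost of fixed polynomial degree, although the best deterministic Esscher transform may have superpolynomial relative variance.

Our bounds are theoretical. The exponent has not been optimized, the constants may grow quickly with $L$ and $d$, and we make no claim about practical speed. In the constrained case, we have not determined what happens between the thresholds $L_0$ and $L_1$.
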